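# Optimal Retractions for Newton-Type Methods on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

In the convergence theory of Adly, Ngai and Vu for generalized equations on a manifold, the retraction $R$ enters through the Lipschitz modulus of $R_x^{-1}\circ R_y$ minus parallel transport. We ask which retraction makes this modulus smallest, per unit of $d(x,y)$ as $x\to y$, for steps of length less than $r$. Consider a locally symmetric space whose curvature has one sign and maximal absolute value $1$. We show that the minimum is exactly $\tan(r/2)$ or $\tanh(r/2)$, according to the sign, provided $r$ is below the injectivity radius and $r\le\pi/3$, respectively $\cosh r\le 3/2$. It is attained by following geodesics with the radial parametrization of stereographic projection. On every compact manifold we determine the optimal first-order term in $r$. If such a manifold is not flat and its curvature has one sign, the exponential map misses the optimum by the factor $4/3$.

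*Keywords:* Riemannian manifold, retraction, Newton's method, metric regularity, holonomy, symmetric space.

## 1. Introduction

Let $\mathcal M$ be a Riemannian manifold, $f:\mathcal M\to\mathbb R^n$ a smooth map and $F:\mathcal M\rightrightarrows\mathbb R^n$ a mapping with closed graph. To solve $0\in f(x)+F(x)$, Adly, Ngai and Vu [1] use a retraction $R$ and the scheme

$$0\in f(x_k)+\mathscr Df(x_k)(v_k)+(F\circ R_{x_k})(v_k),\qquad x_{k+1}=R_{x_k}(v_k). \tag{1}$$

The term $F\circ R_{x_k}$ obliges them to compare retractions at different points. Their hypothesis (A1) requires

$$\Sigma_{y,x}=R_x^{-1}\circ R_y-P_{y,x} \tag{2}$$

to be Lipschitz with modulus $L_1(d(x,y))$ on a ball of $T_y\mathcal M$, where $P_{y,x}$ is parallel transport. The derivative of $L_1$ then appears in the Kantorovich constants of [1, Theorems 4.2 and 4.3]. Since the retraction can be chosen freely, it is natural to ask: *how small can $L_1'(0)$ be, and for which retraction?*

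Write $\Lambda_R(r)$ for the infinitesimal modulus over steps of length less than $r$; it is defined in Section 2. Our answers are as follows.

- On a compact manifold, the least slope of $\Lambda_R$ at $r=0$ is a distance from the curvature tensor to the symmetric quartic forms. If the sectional curvature $K$ has one sign, this slope is $\frac12\max|K|$, whereas the exponential map gives $\frac23\max|K|$ (Theorem 4.1).
- On a locally symmetric space with curvature of one sign, we find $\min_R\Lambda_R(r)$ exactly, on a range of radii which does not depend on the dimension or the rank (Theorem 4.2). This covers Grassmannians, compact Lie groups with bi-invariant metrics, and positive definite matrices.
- In constant curvature, only one retraction is optimal at all small radii (Theorem 4.7).

The closest earlier results are upper bounds for the exponential map. Its second derivative, or equivalently the Christoffel symbols of normal coordinates, was estimated by Kaul [7], Lezcano-Casado [8] and Criscitiello and Boumal [3]. Taylor expansions of (2) for $R=\exp$ can be found in Pennec [11]. The later study [9] of scheme (1) also works with $\exp$. These works do not optimize over retractions, and our results show that normal coordinates are in general not the best ones.

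The idea of testing all maps on one geodesic circle comes from Milnor [10], who proved that normal coordinates have the least *metric* distortion on a spherical cap. Goldberg and Gott [5] introduced Christoffel symbols as a second-order measure of the distortion of world maps, and computed them for the stereographic projection. Theorem 4.2 also solves the corresponding second-order version of Milnor's problem.

Section 2 fixes the notation, and Section 3 gives a lower bound valid for all retractions. The optimal retractions are found in Section 4. Section 5 relates $\Lambda_R$ to the metric regularity of the subproblems in (1).

## 2. Notions and backgrounds

**Curvature.** The manifold $\mathcal M$ is complete, connected and of dimension $m\ge2$, with injectivity radius $\operatorname{inj}\mathcal M$. The curvature tensor $\mathrm{Rm}$ is normalized by $K(u,w)=\langle \mathrm{Rm}(u,w)w,u\rangle$ for orthonormal $u,w$. We write $\log_y=\exp_y^{-1}$.

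For $\kappa=1$ put $\mathrm{sn}=\sin$ and $T(\rho)=\tan(\rho/2)$. For $\kappa=-1$ put $\mathrm{sn}=\sinh$ and $T(\rho)=\tanh(\rho/2)$. A disc of radius $\rho$ and curvature $\kappa$ has area $a(\rho)=4\pi\,\mathrm{sn}^2(\rho/2)$ and perimeter $a(\rho)/T(\rho)$. Define $r_\kappa$ by $a(r_\kappa)=\pi$, so that

$$r_1=\pi/3,\qquad r_{-1}=\operatorname{arccosh}(3/2).$$

**Frames.** A frame on an open set is a smooth family of isomorphisms $E(y)$ from a fixed vector space onto $T_y\mathcal M$. Its connection form is

$$\Theta(w)=(\nabla_wE)E^{-1},\qquad \|\Theta\|=\max_{|w|=|u|=1}|\Theta(w)u| .$$

Given a curve $\chi$ starting at $y$, let $G(t)$ be $E(\chi(t))E(y)^{-1}$ followed by parallel transport back to $y$. In the parallel trivialization along $\chi$,

$$G'=\Theta(\chi')\,G,\qquad G(0)=I. \tag{3}$$

A chart $\Phi$ gives the frame $E=(d\Phi)^*$. Set $\Gamma_\Phi=(d\Phi)^{-1}\nabla d\Phi$, which up to sign is the array of Christoffel symbols. Then $\langle\Theta(w)u,w'\rangle=\langle\Gamma_\Phi(w,w'),u\rangle$. As $\Gamma_\Phi$ is symmetric,

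$$\|\Theta\|=\|\Gamma_\Phi\|:=\max_{|w|=1}|\Gamma_\Phi(w,w)|. \tag{4}$$

**Retractions.** A retraction is a smooth map $R$ from a neighborhood of the zero section of $T\mathcal M$ to $\mathcal M$, with $R_y(0)=y$ and $(dR_y)_0=I$. Suppose that it has a smooth inverse $V(y,z)=R_y^{-1}(z)$ on $\{d(y,z)<r\}$ with $V(y,y)=0$. For fixed $z$, the maps

$$E(y,z)=d_zV(y,z):T_z\mathcal M\to T_y\mathcal M$$

form a frame on the ball $\mathbb B(z,r)$. We denote its connection form by $\Theta_{y,z}$ and define

$$\Lambda_R(r)=\sup_{d(y,z)<r}\|\Theta_{y,z}\|.$$

If there is no such inverse, we put $\Lambda_R(r)=\infty$.

**Proposition 2.1.** *Let $\chi$ be a geodesic in $\mathbb B(z,r)$ from $y$ to $x$, and use parallel transport along $\chi$ in (2). At the point $V(y,z)$,*

$$\|d\Sigma_{y,x}\|\le\exp\Big(\int_\chi\|\Theta_{\cdot,z}\|\Big)-1,\qquad \limsup_{x\to y}\frac{\|d\Sigma_{y,x}\|}{d(x,y)}=\|\Theta_{y,z}\|.$$

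*Proof.* We have $d\Sigma_{y,x}=E(x,z)E(y,z)^{-1}-P_{y,x}=P_{y,x}(G-I)$. Apply (3) and Gronwall's lemma. □

In particular, if (A1) holds on sets containing $R_y^{-1}(\mathbb B(y,r))$ for every $y$, then $L_1'(0)\ge\Lambda_R(r)$.

**Stereographic retractions.** For $k\in\mathbb R$ let

$$\psi_k(\rho)=\tfrac2{\sqrt k}\tan\tfrac{\sqrt k\rho}2=\rho+\tfrac k{12}\rho^3+\cdots,$$

which is a hyperbolic tangent if $k<0$. Define a retraction $S^k$ by

$$S^k_y\big(\psi_k(\rho)e\big)=\exp_y(\rho e),\qquad |e|=1.$$

Thus $S^0=\exp$. The inverse is $V(y,z)=-\operatorname{grad}_yC(d(y,z))$, where $C'=\psi_k$. Since mixed derivatives commute,

$$E(\cdot,z)=(d\Phi)^*\quad\text{for the chart }\Phi=(S_z^k)^{-1}. \tag{5}$$

So (4) applies to these retractions.

**Example 2.2 (the unit sphere).** On $\mathbb S^m$,

$$S^1_x(u)=\frac{(4-|u|^2)x+4u}{4+|u|^2},\qquad S^4_x(u)=\frac{x+u}{|x+u|}.$$

The first is the inverse stereographic projection. The second is the retraction of [1, Example 2.4]. By Theorem 4.1, the slopes of $\Lambda_R$ at $0$ for $S^1$, $\exp$ and $S^4$ are $\frac12$, $\frac23$ and $2$.

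## 3. A lower bound from holonomy

Suppose $\|\Theta\|\le\Lambda$ along a loop $\sigma$. By (3), the direction of $G(t)u$ moves on the unit sphere with speed at most $\Lambda|\sigma'|$. The final value of $G$ is the inverse of the holonomy $P_\sigma$. This gives the elementary inequality

$$\angle(u,P_\sigma u)\le\Lambda\,\ell(\sigma)\qquad(u\neq0). \tag{6}$$

Take for $\sigma$ the image under $\exp_z$ of a circle of radius $\rho$ in a plane of curvature $K$. Its length is $2\pi\rho+O(\rho^3)$, and it turns some vector by at least $\pi|K|\rho^2-O(\rho^3)$. Hence, on a compact manifold,

$$\Lambda_R(r)\ge\tfrac12\max|K|\;r-O(r^2),\qquad\text{uniformly in }R. \tag{7}$$

In a locally symmetric space the same argument is exact.

**Proposition 3.1.** *Let $\mathcal M$ be locally symmetric with $\max\kappa K=1$, and let $r<\operatorname{inj}\mathcal M$. Every frame on $\mathbb B(z,r)$ satisfies $\sup\|\Theta\|\ge T(r)$ in each of the following cases:*

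*(i) $a(r)\le\pi$;*

*(ii) $K\equiv\kappa$ and $a(r)\le2\pi$;*

*(iii) $m=2$.*

*Proof.* Let $\Lambda=\sup\|\Theta\|$. Choose orthonormal $e_1,e_2\in T_z\mathcal M$ maximizing $\kappa K$, and let $\Pi$ be their span. Maximality gives $\mathrm{Rm}(e_1,e_2)e_2=\kappa e_1$ and $\mathrm{Rm}(e_2,e_1)e_1=\kappa e_2$. So $\Pi$ is a Lie triple system, and $\exp_z\Pi$ is totally geodesic of curvature $\kappa$ [6, Ch. IV, Theorem 7.2].

Let $\sigma_\rho$ be the circle of radius $\rho<r$ about $z$ in this surface. By Gauss–Bonnet, its holonomy turns the tangent plane of the surface through the angle $a(\rho)$. It suffices to prove $\Lambda\ell(\sigma_\rho)\ge a(\rho)$, which says $\Lambda\ge T(\rho)$. In case (i) this is (6).

In the other two cases, use radial transport to regard the solution $G_\rho$ of (3) as a path in $GL(T_z\mathcal M)$. With a suitable orientation, it joins $I$ to the rotation of $\Pi$ through $a(\rho)$ which fixes $\Pi^\perp$. It depends continuously on $\rho$, and $G_0$ is constant. If $m=2$, continuity shows that the total turning of $G_\rho(t)u$ equals $a(\rho)$. This proves (iii).

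For (ii), close the path by continuing the rotation up to the angle $2\pi$. The resulting loop is homotopic to the full turn obtained for $\rho=0$, so it is not contractible. Some matrix on it therefore has a negative eigenvalue, since otherwise linear interpolation with $I$ would contract the loop. The direction of the corresponding eigenvector travels to its antipode and back. Thus $\Lambda\ell(\sigma_\rho)+2\pi-a(\rho)\ge2\pi$. □

## 4. Optimal retractions

We begin with arbitrary compact manifolds. Let $K_-$ and $K_+$ be the minimum and the maximum of $K$.

**Theorem 4.1 (optimal slope).** *Let $\mathcal M$ be compact. For every retraction, $\lambda(R)=\lim_{r\to0}\Lambda_R(r)/r$ exists in $[0,\infty]$, and*

$$\inf_R\lambda(R)=\max_{y\in\mathcal M}\ \min_Q\ \max_{|v|=|w|=1}\Big|\tfrac23\langle\mathrm{Rm}(v,w)w,v\rangle-Q(v,v,w,w)\Big|, \tag{8}$$

*where $Q$ ranges over the symmetric $4$-linear forms on $T_y\mathcal M$. Moreover,*

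$$\lambda(S^k)=\max\Big\{\frac{|k|}2,\ \frac{|4K_+-k|}6,\ \frac{|4K_--k|}6\Big\}. \tag{9}$$

*In particular:*

*(i) $\lambda(\exp)=\frac23\max|K|$, and this is not minimal if $K_+\ne-K_-$.*

*(ii) Put $k=K_+$ if $K_-\ge-K_+/2$, and $k=K_-$ if $K_+\le-K_-/2$. In either case, both $\inf_R\Lambda_R(r)$ and $\Lambda_{S^k}(r)$ equal $\frac12\max|K|\,r+O(r^2)$.*

*Proof.* Put $X=\log_yz$ and $\rho=|X|$, and expand

$$V(y,z)=\phi_y(X)=X+\phi_2(X,X)+\phi_3(X,X,X)+O(\rho^4),$$

with $\phi_2,\phi_3$ symmetric. Then $E=d\phi_y(X)E_0$, where $E_0$ is the frame of $\exp$. Also $\nabla_wX=-w+O(\rho^2)$. At $z=y$ we obtain $\Theta(w)u=-2\phi_2(w,u)$. So $\lambda(R)=\infty$ unless $\phi_2\equiv0$, which we now assume.

The classical expansion of the Christoffel symbols in normal coordinates reads $\Gamma_{\log_z}(w,w)=\frac23\mathrm{Rm}(X,w)w+O(\rho^2)$. With (5), it gives

$$\langle\Theta_{y,z}(w)u,w'\rangle=\mathcal B_y(X,u,w,w')+O(\rho^2),$$

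where

$$\mathcal B_y(v,u,w,w')=\tfrac13\big\langle\mathrm{Rm}(v,w)w'+\mathrm{Rm}(v,w')w,\,u\big\rangle-6\langle\phi_3(v,u,w),w'\rangle .$$

Hence $\Lambda_R(r)=r\max_y\|\mathcal B_y\|+O(r^2)$, where $\|\cdot\|$ is the norm of a $4$-linear form.

Let $Q$ be the symmetrization of $6\langle\phi_3,\cdot\rangle$. The mean of $\mathcal B_y(v,v,w,w)$ and $\mathcal B_y(w,w,v,v)$ is the expression inside the absolute value in (8). This proves "$\ge$".

Conversely, any smooth field $Q$ of symmetric forms equals $6\langle\phi_3,\cdot\rangle$ for the retraction $\exp_y\big(v-\frac16Q_y(v,v,v,\cdot)^\sharp\big)$. For this retraction $\mathcal B_y$ is symmetric in $(v,u)$ and in $(w,w')$, so its norm is attained with $u=v$ and $w'=w$. The norm is convex in $Q$. Almost minimizing local fields can therefore be glued by a partition of unity, which proves (8).

For $S^k$ we have $Q(v,v,v,v)=\frac k2|v|^4$. If $v,w$ make the angle $\vartheta$, the expression in (8) is

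$$\tfrac23K\sin^2\vartheta-\tfrac k6(1+2\cos^2\vartheta).$$

It is affine in $\cos^2\vartheta$, and (9) follows. To get (i), take $k=0$, and then $k$ small with the sign of $K_++K_-$. To get (ii), combine (9) with (7). □

For symmetric spaces there is no error term.

**Theorem 4.2 (exact optimum).** *Let $\mathcal M$ be locally symmetric with $0\le\kappa K\le1$ and $\max\kappa K=1$. Let $r<\operatorname{inj}\mathcal M$ and $r\le r_\kappa$. Then*

$$\min_R\Lambda_R(r)=\Lambda_{S^\kappa}(r)=T(r).$$

*Likewise, the minimum of $\sup\|\Gamma_\Phi\|$ over all charts $\Phi$ of $\mathbb B(z,r)$ is $T(r)$, and it is attained by $(S_z^\kappa)^{-1}$.*

*If $K\equiv\kappa$, the condition $r\le r_\kappa$ can be weakened to $a(r)\le2\pi$, which on the sphere means $r\le\pi/2$. If $m=2$, it can be omitted.*

In view of Proposition 3.1, (4) and (5), we must show that $|\Gamma(w,w)|\le T(\rho)$. Here $\Gamma=\Gamma_\Phi$ for $\Phi=(S_z^\kappa)^{-1}$, the vector $w\in T_y\mathcal M$ is a unit vector, and $\rho=d(y,z)$. Equality holds along every totally geodesic surface of curvature $\kappa$ through $z$, so the estimate must be free of any loss there. We obtain it from an exact formula.

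Identify the tangent spaces along the geodesic from $z$ to $y$ by parallel transport. Then $\mathrm{Rm}$ and the unit velocity $v$ are constant. Write

$$w=cv+p,\qquad p\perp v,\qquad s=|p|,\qquad T=T(\rho).$$

All integrals below are over $t\in[0,\rho]$.

**Lemma 4.3.** *Let $Y$ be the Jacobi field with $Y(0)=0$ and $Y(\rho)=w$. Then*

$$\Gamma_{\log_z}(w,w)=-2\int\mathrm{Rm}(v,Y)Y\,dt.$$

*Proof.* Consider the variation $\exp_z\big(t(v+\epsilon Y'(0))\big)$, and let $W(t)$ be its covariant acceleration in $\epsilon$ at $\epsilon=0$. Differentiating $\exp_z\circ\log_z=\mathrm{id}$ twice gives $\Gamma_{\log_z}(w,w)=-W(\rho)$. Differentiating the Jacobi equation, as in [3, 7, 8], and using $\nabla\mathrm{Rm}=0$ and the Bianchi identity, we get

$$W''+\mathrm{Rm}(W,v)v=4\,\mathrm{Rm}(v,Y)Y',\qquad W(0)=W'(0)=0.$$

We check that the primitive $\widetilde W$ of $2\,\mathrm{Rm}(v,Y)Y$ with $\widetilde W(0)=0$ solves this problem. By the Bianchi identity, the equation for $\widetilde W$ is equivalent to

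$$\mathrm{Rm}(\widetilde W,v)v=2\,\mathrm{Rm}(Y',Y)v.$$

Both sides vanish at $t=0$. Put $A=\mathrm{Rm}(v,Y)$, so that $Y''=Av$. The derivatives of the two sides are $2\,\mathrm{Rm}(AY,v)v$ and $2\,\mathrm{Rm}(Av,Y)v$. These agree because, in a locally symmetric space, $A$ acts as a derivation of $\mathrm{Rm}$:

$$\mathrm{Rm}(Av,Y)+\mathrm{Rm}(v,AY)=[A,\mathrm{Rm}(v,Y)]=0. \qquad\square$$

The operator $J=\kappa\,\mathrm{Rm}(\cdot,v)v$ on $v^\perp$ is symmetric, with spectrum in $[0,1]$. For $j\in[0,1]$ define, by continuity at $j=0$,

$$h_j(t)=\frac{\mathrm{sn}(t\sqrt j)}{\mathrm{sn}(\rho\sqrt j)},\qquad b_j=\frac{\mathrm{sn}(\rho\sqrt j)}{\sqrt j},\qquad\mu(j)=2\int h_j^2\,dt,\qquad H(j)=\mu(j)-\frac{|\rho-\mathrm{sn}\rho|}{b_j^2}.$$

Direct integration gives $H(1)=T$. We apply these functions to $J$ and put

$$U=h_Jp,\qquad Z=c\,h_1v+U .$$

The deviation from constant curvature is measured by the symmetric operators

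$$N_Xu=|X|^2u-\langle X,u\rangle X-\kappa\,\mathrm{Rm}(u,X)X.$$

They satisfy $N_XX=0$ and $0\le N_X\le|X|^2$. By Cauchy–Schwarz,

$$|N_Xv|\le|X|\,\langle N_Xv,v\rangle^{1/2}. \tag{10}$$

Expanding the definition gives

$$N_Zv=N_Uv-c\,h_1(1-J)U. \tag{11}$$

**Lemma 4.4.** *Set $\delta=\langle(H(1)-H(J))p,p\rangle$ and $\mathcal N=2\int N_Zv\,dt$. Then*

$$\kappa\,\Gamma(w,w)=T(2cw-v)+\delta v+\mathcal N. \tag{12}$$

*Proof.* We have $Y=c(t/\rho)v+U$ and $U''=-\kappa JU$. Lemma 4.3 and an integration by parts give

$$\Gamma_{\log_z}(w,w)=-2\int\mathrm{Rm}(v,U)U\,dt+2c\Big(\frac1\rho-h_J'(\rho)\Big)p .$$

Next, $\Phi=\phi\circ\log_z$, where $\phi(X)=g(|X|)X$ and $g(\rho)=\psi(\rho)/\rho$, with $\psi=\psi_\kappa$. Put $\xi=d\log_z(w)=cv+\xi^\perp$, so that $\xi^\perp=\rho\,b_J^{-1}p$. Then

$$d^2\phi(\xi,\xi)=\big(\psi''c^2+g'|\xi^\perp|^2\big)v+2cg'\xi^\perp .$$

The map $d\phi$ multiplies $v$ by $\psi'$ and $v^\perp$ by $g$. Also $\psi''/\psi'=\kappa T$ and $\psi/\psi'=\mathrm{sn}\rho$. The chain rule therefore yields

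$$\Gamma(w,w)=\Big(\kappa Tc^2+(\rho-\mathrm{sn}\rho)|b_J^{-1}p|^2\Big)v+2c\Big(\frac1{\mathrm{sn}\rho}-h_J'(\rho)\Big)p-2\int\mathrm{Rm}(v,U)U\,dt .$$

Now $1/\mathrm{sn}\rho-h_1'(\rho)=\kappa T$, and the Wronskian identity gives

$$h_j'(\rho)-h_1'(\rho)=\kappa(1-j)\int h_jh_1\,dt.$$

Multiply the formula for $\Gamma$ by $\kappa$, substitute $-\kappa\,\mathrm{Rm}(v,U)U=N_Uv-|U|^2v$, and use (11). We obtain

$$\kappa\,\Gamma(w,w)=\big(Tc^2-\langle H(J)p,p\rangle\big)v+2cTp+\mathcal N.$$

Since $H(1)=T$ and $c^2+s^2=1$, this is (12). □

The remaining estimates concern scalar functions only. Put $\tau=t/\rho$, and

$$\theta_1=1,\quad\theta_{-1}=0.87,\qquad\varepsilon_1=0.232,\quad\varepsilon_{-1}=0.168 .$$

**Lemma 4.5.** *For $0<\rho\le r_\kappa$ and $0\le j\le1$:*

*(a) $h_j\le h_1\le1.21\,\tau$ if $\kappa=1$, and $h_j\le\tau$ if $\kappa=-1$;*

*(b) $|1-h_j/h_1|\le\varepsilon_\kappa(1-j)(1-\tau^2)$;*

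*(c) $\frac23\theta_\kappa\rho\le\mu(j)\le1.44\,T$;*

*(d) $|H(1)-H(j)|\le0.09\,(1-j)\mu(j)$.*

*Proof.* Note that $r_1^2<1.097$ and $r_{-1}^2<0.927$. The product formula for the sine gives

$$\kappa\,\partial_j\log h_j=\sum_{i\ge1}\frac{i^2\pi^2(\rho^2-t^2)}{(i^2\pi^2-\kappa j\rho^2)(i^2\pi^2-\kappa jt^2)}\ \ge0 .$$

Together with $h_0=\tau$ and $r_1/\sin r_1<1.21$, this proves (a). If $\kappa=1$, the sum is at most $(9/8)^2\rho^2(1-\tau^2)/6\le0.232(1-\tau^2)$. If $\kappa=-1$, it is at most $\rho^2(1-\tau^2)/6$, and $e^{\rho^2/6}-1<0.168$. Integration in $j$ gives (b).

Write $\sqrt x\cot\sqrt x=1-\sum_{i\ge1}\beta_ix^i$, where $\beta_i=2\zeta(2i)/\pi^{2i}$. Thus $\beta_1=\frac13$, $\beta_2=\frac1{45}$, $\beta_3=\frac2{945}$ and $\beta_{i+1}\le\beta_i/\pi^2$. For $x=\kappa j\rho^2$ we have $|x|\le\pi^2/9$ and

$$\mu(j)=\rho\sum_{i\ge1}2i\beta_ix^{i-1},\qquad \frac{\rho^2}{b_j^2}=1+\sum_{i\ge1}(2i-1)\beta_ix^i .$$

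Let $\kappa=1$. Then $\frac23\rho\le\mu(j)\le\mu(1)$. The function $\mu(1)/\rho-0.06\rho^2$ increases with $\rho$ and is less than $0.72$ at $\rho=\pi/3$. As $T\ge\rho/2+\rho^3/24$, (c) follows.

Let $\kappa=-1$. The series for $\mu$ alternates with decreasing terms, so $\frac23\rho(1-\frac2{15}\rho^2)\le\mu(j)\le\frac23\rho$. Moreover $\rho/T\le\sqrt5\,r_{-1}<2.16$. This gives (c) again.

For (d), let $\omega=|\rho-\mathrm{sn}\rho|/\rho^3$, which lies in $[0.157,0.177]$. Up to a term independent of $j$,

$$H(j)=\rho\sum_{i\ge1}\alpha_ix^i,\qquad\alpha_i=(2i+2)\beta_{i+1}-\omega(2i-1)\beta_i .$$

Here $|\alpha_1|\le0.0366$ and $|\alpha_2|\le0.0023$. For $i\ge3$, both terms of $\alpha_i$ lie in $[0,\,0.177(2i-1)\beta_i]$. Since $\sum_{i\ge3}i(2i-1)9^{3-i}<19$,

$$\frac{|H'(j)|}{\rho^3}\le0.0366+2(0.0023)(1.097)+0.177\,\beta_3\,(1.097)^2\cdot19<\frac1{19}.$$

Finally $\rho^2\le1.14\,\theta_\kappa$, so $\rho^3/19\le0.09\,\mu(j)$ by (c). □

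*Proof of Theorem 4.2.* The vector $2cw-v$ has length $1$. If $K\equiv\kappa$, then $\delta$ and $\mathcal N$ vanish, and (12) gives $|\Gamma(w,w)|=T$ for every $\rho<\operatorname{inj}\mathcal M$. This settles the last two assertions.

In general, let $\rho\le r_\kappa$ and put

$$q(t)=\langle N_Zv,v\rangle=\langle N_Uv,v\rangle=\langle(1-J)U,U\rangle,$$
$$\nu=\langle\mathcal N,v\rangle=2\int q\,dt=\langle(1-J)\mu(J)p,p\rangle\ \ge0 .$$

Squaring (12), we find

$$|\Gamma(w,w)|^2-T^2=-2T\nu+|\mathcal N|^2+\delta\big(2T(1-2s^2)+2\nu+\delta\big)+4Tc\langle w,\mathcal N\rangle. \tag{13}$$

We bound the last three terms by multiples of $T\nu$.

By (10), Cauchy–Schwarz and (c),

$$|\mathcal N|^2\le\nu\cdot2\int|Z|^2dt\le1.44\,T\nu .$$

By (d) and (c), $|\delta|\le0.09\,\nu$ and $0\le2\nu+\delta\le4Ts^2$. So the bracket in (13) lies in $[-2T,2T]$, and the term containing it is at most $0.18\,T\nu$.

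For the last term, put $e=w-Z/h_1=(1-h_J/h_1)p$. Since $N_ZZ=0$, we have $\langle N_Zv,w\rangle=\langle N_Zv,e\rangle$. By (b) and (c),

$$|e|\le\varepsilon_\kappa(1-\tau^2)|(1-J)p|,\qquad|(1-J)p|^2\le\langle(1-J)p,p\rangle\le\frac{3\nu}{2\theta_\kappa\rho}.$$

As $\int_0^1\tau^2(1-\tau^2)^2d\tau=\frac8{105}$, Cauchy–Schwarz gives

$$\mathcal I:=2\int\tau\,|e|\,q^{1/2}\,dt\le\varepsilon_\kappa\sqrt{\frac8{35\,\theta_\kappa}}\;\nu .$$

If $\kappa=-1$, then $|Z|\le\tau$ by (a). So (10) yields $|\langle w,\mathcal N\rangle|\le\mathcal I\le0.09\,\nu$.

If $\kappa=1$, then $\langle(1-J)U,e\rangle\ge0$ and $|U|\le1.21\,\tau s$ by (a). So (11) and (10) yield

$$c\langle w,\mathcal N\rangle\le2|c|\int|\langle N_Uv,e\rangle|\,dt\le1.21\,|c|s\,\mathcal I\le0.605\cdot0.12\,\nu\le0.09\,\nu .$$

In both cases, (13) becomes

$$|\Gamma(w,w)|^2-T^2\le(-2+1.44+0.18+0.36)\,T\nu\le0. \qquad\square$$

**Remark 4.6.** The set $(S_y^\kappa)^{-1}(\mathbb B(y,r))$ is the ball of radius $2T(r)$ in $T_y\mathcal M$. By Proposition 2.1 and the pointwise bound just proved, $S^\kappa$ satisfies (A1) on this ball with

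$$L_1(t)=\exp\Big(\int_r^{r+t}T(\rho)\,d\rho\Big)-1,\qquad r+t<\min\{r_\kappa,\operatorname{inj}\mathcal M\}.$$

So the least possible value $L_1'(0)=T(r)$ is attained.

Other normalizations follow by scaling. For instance, a real Grassmannian of rank at least two has $K_+=2$ and $K\ge0$ [2]. There $S^2$ is optimal for $r\le\pi/(3\sqrt2)$, with $\Lambda_{S^2}(r)=\sqrt2\tan(r/\sqrt2)$.

**Theorem 4.7 (uniqueness).** *Let $K\equiv\kappa$ and $\bar r<\min\{r_\kappa,\operatorname{inj}\mathcal M\}$. If $\Lambda_R(r)=T(r)$ for all $r\le\bar r$, then $R_y^{-1}=(S_y^\kappa)^{-1}$ on $\mathbb B(y,\bar r)$ for every $y$.*

*Proof.* The hypothesis gives $\|\Theta_{y,z}\|\le T(\rho)$ for $\rho=d(y,z)<\bar r$. Fix $z$, and let $E_R,E_S$ be the frames of $R$ and $S^\kappa$. Note that $E_S$ is $\psi_\kappa'(\rho)$ times radial parallel transport. Put $B=E_R^{-1}E_S$, a function of $y$ with values in $GL(T_z\mathcal M)$.

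Take any plane $\Pi\subset T_z\mathcal M$ and the circle $\sigma_\rho$ of Proposition 3.1. Equality holds in (6) for each $u$ tangent to $\exp_z\Pi$. Hence the direction of $G(t)u$ follows the unique shortest arc at maximal speed, and $|G(t)u|$ is constant. So $G(t)u$ is the same for both frames, which means that $B|_\Pi$ is constant along $\sigma_\rho$. For unit vectors $e_1,e_2$ this gives

$$B(\exp_z\rho e_1)\,e_2=B(\exp_z\rho e_2)\,e_2.$$

Therefore $B$ depends on $y$ only through $\rho$.

Put $A=B^{-1}\partial_\rho B$. After radial transport, $\Theta_R(w)=\Theta_S(w)-cA$, and polarizing (12) gives $\Theta_S(w)v=\kappa T(cv-p)$. Hence

$$|\kappa T(cv-p)-cAv|\le T\qquad\text{for all unit }w=cv+p.$$

Equality holds at $c=0$, and differentiating there gives $\langle Av,p\rangle=0$ for all $p\perp v$. As $v$ is arbitrary, $A$ is scalar. Since $B=I$ at $\rho=0$, so is $B$.

Thus $R_y^{-1}\circ S_y^\kappa$ has a scalar differential everywhere on a ball. In dimension $m\ge2$ the scalar must be constant. At the origin it equals $1$, and the map vanishes there, so the map is the identity. □

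## 5. Stability of the metric regularity of Newton's subproblems

Hypothesis (A1) is used in [1] to carry metric regularity from one base point to another. We show that $\|\Theta_{y,z}\|$ is exactly the worst-case contribution of the retraction to the loss of regularity.

Fix $y,z$ in the domain of $V$, and a point $\bar q\in F(z)$. For $x$ near $y$, write the subproblem at $x$ in the variable $v\in T_y\mathcal M$:

$$\Psi_x(v)=\mathscr Df(x)\big(R_x^{-1}R_y(v)\big)+F(R_y(v)).$$

Let $\eta(x)$ be the reciprocal of the modulus of metric regularity of $\Psi_x$ at $\bar v=V(y,z)$ for the value $\mathscr Df(x)V(x,z)+\bar q$.

**Proposition 5.1.** *If $0<\eta(y)<\infty$, then*

$$\limsup_{x\to y}\frac{|\eta(x)-\eta(y)|}{d(x,y)}\le\|\nabla\mathscr Df(y)\|+\|\mathscr Df(y)\|\,\|\Theta_{y,z}\|.$$

*For all $R,y,z$ there are $f$ and $F$, with $n=m$, $\nabla\mathscr Df(y)=0$ and $\|\mathscr Df(y)\|=1$, for which equality holds.*

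*Proof.* The mappings $\Psi_x$ and $\Psi_y$ differ by a smooth single-valued map, whose derivative at $\bar v$ is

$$\mathscr Df(x)E(x,z)E(y,z)^{-1}-\mathscr Df(y). \tag{14}$$

By the extended Lyusternik–Graves theorem [4, Section 3F], adding a map of Lipschitz modulus $l$ to a mapping with closed graph lowers the reciprocal of its regularity modulus by at most $l$. Apply this in both directions and use (3) to get the inequality.

For equality, identify $T_y\mathcal M$ with $\mathbb R^m$ and take $f=\log_y$ near $y$. Let $w$ be a unit vector attaining $\|\Theta_{y,z}\|$, and let $\Theta_{y,z}(w)=\mathcal OD$ be a polar decomposition. Choose $F$ smooth and single-valued with $d\Psi_y(\bar v)=-\mathcal O$. For $x=\exp_y(tw)$, formula (14) gives

$$d\Psi_x(\bar v)=-\mathcal O(I-tD)+O(t^2).$$

Its least singular value is $\eta(x)$, and for small $t>0$ it equals $1-t\|\Theta_{y,z}\|+O(t^2)$. □

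## 6. Concluding Remarks

Holonomy forces a positive modulus in (A1) on every curved manifold. When the curvature has one sign, a scalar rescaling of the geodesic step reaches this bound. It does so to first order on compact manifolds, and exactly on locally symmetric spaces in the range of Theorem 4.2. These are worst-case statements about the retraction. They do not say that $S^\kappa$ has the largest basin of convergence for each particular equation.

We have not determined the optimum beyond the stated radii, for example on hyperbolic space of dimension at least three with $\cosh r>2$. It would also be interesting to evaluate (8) in closed form for curvature tensors outside the range of Theorem 4.1(ii).

## References

[1] S. Adly, H. V. Ngai, N. V. Vu: Newton-type method for solving generalized equations on Riemannian manifolds, J. Convex Analysis 25(2) (2018) 341–370.

[2] T. Bendokat, R. Zimmermann, P.-A. Absil: A Grassmann manifold handbook: basic geometry and computational aspects, arXiv:2011.13699.

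[3] C. Criscitiello, N. Boumal: An accelerated first-order method for non-convex optimization on manifolds, arXiv:2008.02252.

[4] A. L. Dontchev, R. T. Rockafellar: Implicit Functions and Solution Mappings, Springer, New York (2009).

[5] D. M. Goldberg, J. R. Gott: Flexion and skewness in map projections of the Earth, Cartographica 42(4) (2007) 297–318.

[6] S. Helgason: Differential Geometry, Lie Groups, and Symmetric Spaces, Academic Press (1978).

[7] H. Kaul: Schranken für die Christoffelsymbole, Manuscripta Math. 19 (1976) 261–273.

[8] M. Lezcano-Casado: Curvature-dependent global convergence rates for optimization on manifolds of bounded geometry, arXiv:2008.02517.

[9] M. S. Louzeiro, G. N. Silva, J. Yuan, D. Zhang: Inexact Newton methods for solving generalized equations on Riemannian manifolds, arXiv:2303.10554.

[10] J. Milnor: A problem in cartography, Amer. Math. Monthly 76(10) (1969) 1101–1112.

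[11] X. Pennec: Curvature effects on the empirical mean in Riemannian and affine manifolds, arXiv:1906.07418.
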